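# How Rare Is Persuasion Without Misinformation? Equilibrium Outcomes with an Estimating Receiver and I.I.D. Sender Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a sender persuades a receiver that wishes to identify the source, the equilibrium may reveal the source, hide it by quantization, or distort it by randomization. We ask how often randomization can be avoided. The source takes $M$ values, and the sender's $M^2$ payoffs are drawn independently from a common continuous law. For every prior with distinct entries, we obtain the same exact expression for the probability $P_M$ that a deterministic encoder is optimal. For exponentially distributed losses, it is an explicit finite sum. We then determine the decay of $P_M$ in three tail regimes. For payoffs uniform on $[0,1]$, it is $\exp(-(3^{1/3}+o(1))(M\log M)^{2/3})$, and the optimal quantizer, when one exists, has about $(3M^2/\log M)^{1/3}$ bins. For Gaussian payoffs it is $(2/3)^{M+o(M)}$, and for nonnegative payoffs with a power tail it is $(\log M)^{-M}e^{O(M)}$. Full revelation, by comparison, has probability $M^{-M}$ under every continuous law. Finally, for uniform payoffs, the probability that some prior, possibly with ties, admits a deterministic equilibrium is $\exp(-\Theta(M^{2/3}))$.

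## I. Introduction and Related Works

When the decision makers in a communication system share one objective, an informed sender loses nothing by passing on all that it knows [1]. This fails once the objectives differ. In the Nash setting of Crawford and Sobel [2], a biased sender quantizes its observation. In the Stackelberg setting of Kamenica and Gentzkow [3], known as Bayesian persuasion, the sender may also profit from randomizing its message.

Kazıklı, Gezici and Yüksel [4] study the latter setting for a receiver that tries to recover a finite source. They separate fully revealing, noninformative, quantized and randomized equilibria, interpret the last as misinformation, and give conditions on the payoffs for each outcome. Such conditions do not show how large the four classes are. In particular, they leave open whether quantization is a substantial alternative to misinformation or is as exceptional as full revelation. In this paper, we measure these classes.

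The closest result is due to Kamenica and Lin [5], who draw the payoffs of both players uniformly at random. With $n$ receiver actions, they show that a deterministic encoder is optimal with probability at least $n^{-n}$. They also show that the probability tends to $n^{-n}$ when $n$ is fixed and the source alphabet grows. In that limit, a deterministic encoder is optimal essentially only if the sender obtains its favorite action at every source value. Their theorem does not cover an estimating receiver, whose payoff is fixed and whose action set grows with the source alphabet. We find that with such a receiver and uniform sender payoffs, the probability decays more slowly than any exponential. The cases in which the sender always obtains its favorite action then form a negligible part of it.

The work in [6] treats persuasion as a linear program, and [7] derives this program and its dual for an estimating receiver and a uniform source. The works in [8], [9] bound the worst-case loss from using interval partitions for a continuous source. For a uniform source, our program is a relaxation of the facility location problem. Its dual appears in [10], and graphs on which such relaxations are integral are studied in [11]. The work in [12] compares integer and fractional values of the related $k$-median problem under random costs, and our upper bound for priors with ties uses a comparison of that kind. Exponential costs are also known to give exact formulas in the random assignment problem [13].

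## II. Problem Formulation

A source $X$ takes values in $\mathcal X=\{0,\dots,M-1\}$, where $M\ge2$, and has a prior $\pi$ with positive entries. The sender commits to a possibly randomized encoder, with no limit on the number of messages. The receiver observes the message and chooses $Y\in\mathcal X$ to maximize $\mathbb P(Y=X)$. The sender maximizes $\mathbb E[u(X,Y)]$, and we write $V(\pi)$ for its Stackelberg equilibrium payoff.

**Assumption 1** (Tie Breaking). Among its best responses, the receiver uses one that is best for the sender.

A deterministic encoder partitions $\mathcal X$ into bins, and the receiver selects a most probable element of each bin. We describe both choices by one map.

**Definition 1.** A *quantizer* is a map $r:\mathcal X\to\mathcal X$ with $r\circ r=r$. Its *decision set* is $S=r(\mathcal X)$, and its *bins* are the sets $r^{-1}(s)$, $s\in S$. It is *admissible* for $\pi$ if $\pi_{r(x)}\ge\pi_x$ for all $x$. It is *optimal* at $\pi$ if it is admissible and $\sum_x\pi_xu(x,r(x))=V(\pi)$.

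By Assumption 1, a deterministic encoder attains $V(\pi)$ exactly when some quantizer is optimal at $\pi$. Quantizers with $M$ bins and with one bin are fully revealing and noninformative, respectively. If no quantizer is optimal, we say that *misinformation is necessary*. A prior is *tie-free* if its entries are distinct.

**Assumption 2** (Random Payoffs). The $M^2$ payoffs $u(x,y)$ are independent and have a common continuous distribution function, which does not depend on $M$.

The payoffs are drawn before the game starts and are known to both players. When they are uniform on $[0,1]$, the probabilities below are volumes of sets of payoff matrices.

**Definition 2.** $P_M(\pi)$ is the probability that some quantizer is optimal at $\pi$. We write $P_M^{\rm unif}$ for its value at the uniform prior.

Logarithms are natural and $t^+=\max\{t,0\}$. Asymptotic notation refers to $M\to\infty$ unless stated otherwise.

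**Contributions.**

- In Theorem 1, we show that for generic payoffs at most one quantizer is ever optimal, whatever the prior.
- In Theorem 2, we compute the probability of each type of equilibrium at a tie-free prior. It does not depend on the prior and has a closed form for exponential losses.
- In Theorems 3–5, which are the main results, we determine the leading term of $\log P_M(\pi)$ for tie-free priors, including its constant, under three tail conditions. Under the first two, we also determine the number of bins.
- In Theorem 6, we allow ties and show that $P_M(\pi)=\exp(-M^{2/3+o(1)})$ for all priors when the payoffs are uniform.

## III. Preliminaries

We first recall the linear programming form of the problem [3], [6], [7].

**Lemma 1.** *$V(\pi)$ is the maximum of $\sum_{x,y}p(x,y)u(x,y)$ subject to*

$$0\le p(x,y)\le p(y,y),\qquad \sum_y p(x,y)=\pi_x. \tag{1}$$

*It is also the minimum of $\sum_x\pi_x\phi_x$ over the vectors $\phi$ that satisfy, for every $y$,*

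$$u(y,y)+\sum_{x\ne y}\big(u(x,y)-\phi_x\big)^+\le\phi_y. \tag{2}$$

*Proof:* See Appendix A.

The constraints in (2) do not involve the prior. This suggests the following notion.

**Definition 3.** A quantizer $r$ is *stable* if the vector $\phi_x=u(x,r(x))$ satisfies (2) for every $y$.

The next lemma follows from complementary slackness.

**Lemma 2.**

1. *A stable quantizer is optimal at every prior for which it is admissible.*
2. *A quantizer that is optimal at a tie-free prior is stable.*
3. *A quantizer that is optimal at some prior is optimal at the uniform prior.*

*Proof:* See Appendix B.

## IV. Probabilities of Equilibrium Outcomes

### A. A Single Quantizer for All Priors

We begin with a uniqueness property, which allows us to add the probabilities of individual quantizers.

**Theorem 1.** *Suppose that the sums $\sum_xu(x,r(x))$ are distinct for distinct quantizers, as holds almost surely under Assumption 2. Then at most one quantizer is optimal at some prior.*

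*If this quantizer exists and is stable, it is optimal exactly where it is admissible. These priors fill the fraction $\prod_B|B|^{-1}$ of the probability simplex, where $B$ ranges over the bins. In every other case, misinformation is necessary at all tie-free priors.*

*Proof:* See Appendix C.

**Remark 1.** Hence a generic sender either reveals the source at every prior or needs misinformation on at least half of the simplex.

### B. An Exact Formula

Assumption 2 is in force from now on. For a tie-free prior, let $K$ be the number of bins of the optimal quantizer, with $K=0$ if there is none. Let ${M\brace k}$ be the number of partitions of $\mathcal X$ into $k$ bins.

For $1\le k\le M$, let $\phi_0,\dots,\phi_{M-1}$ be independent of each other and of $u$, each distributed as the maximum of $k$ independent payoffs. Define

$$Q_k=\mathbb P\big(\text{(2) holds for all }y\ge k\big). \tag{3}$$

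**Theorem 2.** *For every tie-free prior and $1\le k\le M$,*

$$\mathbb P(K=k)={M\brace k}k^{-M}Q_k. \tag{4}$$

*In particular, full revelation has probability $M^{-M}$, and $P_M(\pi)$ has the same value $P_M$ at all tie-free priors. Every prior satisfies $P_M\le P_M(\pi)\le P_M^{\rm unif}$.*

*If the losses $-u(x,y)$ are exponentially distributed, then*

$$\mathbb P(K=k)={M\brace k}I_{M-k}^{\,k}\,I_{M-k-1}^{\,M-k},\qquad I_j=\sum_{i=0}^j\frac{j!}{(j-i)!\,M^{i+1}}, \tag{5}$$

*where the factor $I_{M-k-1}^{\,M-k}$ is omitted for $k=M$.*

*Proof:* See Appendix D.

**Remark 2.** The argument of [5] shows that $P_M$ is also the probability that commitment has no value, meaning that a Nash equilibrium attains $V(\pi)$. A stable admissible quantizer gives each source value its best action in $S$, so it yields such an equilibrium. Conversely, the outcome of such an equilibrium is the almost surely unique optimal vertex of (1). The receiver cannot mix after a message that is used, since the outcome would then not be a vertex. Each source value therefore induces a single action, as its payoffs are distinct.

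### C. Payoffs That Are Bounded Above, Light-Tailed, or Heavy-Tailed

We now evaluate (4) for large alphabets. The answer depends on the upper tail of the payoff law, and we first consider payoffs that are bounded above.

**Theorem 3.** *Suppose that each payoff has the form $\bar u-c$, where $\bar u$ is a constant, $c\ge0$, and $\mathbb P(c\le s)\sim bs^a$ as $s\downarrow0$ for some $a,b>0$. Put*

$$\theta=\frac{1+a}{2+a},\qquad \mu=\frac{\Gamma(1+1/a)}{a},\qquad \kappa_a=\big((2+a)\mu^a\big)^{1/(2+a)}.$$

*Then*

$$P_M=\exp\big(-(\kappa_a+o(1))(M\log M)^\theta\big).$$

*Conditionally on $K\ge1$, the ratio of $K$ to $\kappa_aM^\theta(\log M)^{\theta-1}$ tends to one in probability.*

*Proof:* See Appendix E.

Uniform payoffs and exponential losses both have $a=1$, for which $\theta=2/3$ and $\kappa_1=3^{1/3}$.

**Remark 3.** For uniform payoffs, the exponent $2/3$ results from two opposing requirements. Every source value must prefer the decision of its own bin, which contributes a factor of about $1/k!$ when there are $k$ bins. Also, an unused action $y$ would benefit about $M/k$ source values by about $1/k$ each. To leave it unused, the sender must lose about $M/k^2$ by revealing the value $y$. This holds for all unused actions with probability about $e^{-M^2/k^2}$.

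Next, we consider unbounded payoffs with light tails.

**Theorem 4.** *Let $G(t)=\mathbb P(u(x,y)>t)$. Suppose that for large $t$ the function $G$ is positive and continuously differentiable, and that $-G'(t)/G(t)\sim b\beta t^{\beta-1}$ as $t\to\infty$ for some $b,\beta>0$. Then*

$$P_M=\Big(\frac{\beta}{1+\beta}\Big)^{M+o(M)}.$$

*Conditionally on $K\ge1$, the ratio of $K$ to $M/((1+\beta)\log M)$ tends to one in probability.*

*Proof:* See Appendix F.

The base is $2/3$ for Gaussian payoffs and $1/2$ for Laplace or Gumbel payoffs.

For the third regime, let $\mathcal B_M=\sum_k{M\brace k}$ be the Bell number. We use the classical estimate [14]

$$\log\mathcal B_M=M\big(\log M-\log\log M-1+o(1)\big). \tag{6}$$

**Theorem 5.** *Suppose that the payoffs are nonnegative and that their tail satisfies $G(2t)\ge\rho G(t)$ for all $t\ge0$ and some $\rho>0$, as for a Pareto law. Then there is a constant $C$ such that*

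$$\mathcal B_MM^{-M}\le P_M\le C^M\mathcal B_MM^{-M}.$$

*Consequently, $P_M=(\log M)^{-M}e^{O(M)}$.*

*Proof:* See Appendix G.

**Remark 4.** The sender obtains its favorite action at every source value exactly when $x\mapsto\arg\max_yu(x,y)$ is an admissible quantizer. At a tie-free prior, this has probability $\mathcal B_MM^{-M}$. The corresponding event accounts for the whole limit in [5]. Here it gives the leading term of $\log P_M$ in Theorem 5, but it is a vanishing fraction of $P_M$ in Theorems 3 and 4.

### D. Priors with Ties

Ties help deterministic encoders, because a bin can then leave the receiver indifferent between several actions. By Lemma 2, $P_M^{\rm unif}$ is also the probability that the payoff matrix admits a deterministic equilibrium at *some* prior.

**Theorem 6.** *Suppose that the payoffs are uniform on $[0,1]$. There is a constant $C$ such that, for all sufficiently large $M$,*

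$$\exp(-CM^{2/3})\le P_M^{\rm unif}\le\exp(-M^{2/3}/C).$$

*Consequently, $P_M(\pi)=\exp(-M^{2/3+o(1)})$ uniformly over all priors.*

*Proof:* See Appendix H.

Thus ties can remove the logarithmic factor in Theorem 3, but they cannot change the exponent $2/3$.

## V. Explicit Probabilities for Binary and Ternary Settings

### A. Binary Setting

Let $\pi_0>\pi_1$, and put $A=u(1,0)-u(1,1)$ and $A'=u(0,1)-u(0,0)$. These variables are independent, identically distributed and symmetric. By Lemma 2, full revelation is optimal when $\max\{A,A'\}\le0$, and the noninformative encoder is optimal when $A\ge\max\{A',0\}$. This agrees with [4, Corollary 1].

Under every continuous law, full revelation, no information and misinformation therefore have probabilities $1/4$, $3/8$ and $3/8$. Formula (5), with $I_0=1/2$ and $I_1=3/4$, gives the same values.

### B. Ternary Setting

For exponential losses and $M=3$, we have $I_0=1/3$, $I_1=4/9$ and $I_2=17/27$. At every tie-free prior, (5) gives the following probabilities.

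| Equilibrium | Probability |
|---|---|
| Fully revealing | $81/2187\approx0.037$ |
| Quantized with two bins | $432/2187\approx0.198$ |
| Noninformative | $272/2187\approx0.124$ |
| Misinformation necessary | $1402/2187\approx0.641$ |

With three source values, partial hiding is already more likely than the two extreme policies together.

## VI. Conclusion

We have measured how often a sender with i.i.d. payoffs can persuade an estimating receiver optimally without randomizing. For tie-free priors, we obtained an exact formula and sharp logarithmic asymptotics in three tail regimes. In each regime, misinformation is necessary with probability tending to one. Under the conditions of Theorems 3 and 4, almost all of the exceptions are quantizers whose number of bins grows sublinearly in $M$. For the uniform prior and uniform payoffs, we determined the order of $\log P_M^{\rm unif}$ but not its leading constant.

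## Appendix

Shifting all payoffs by a constant, or multiplying them by a positive constant, does not affect optimality or stability. Constants in asymptotic notation may depend on the payoff law and on parameters held fixed in a proof.

### A. Proof of Lemma 1

Fix an encoder and a best response, and let $p$ be the joint law of $(X,Y)$. At every message decoded as $y$, the value $y$ has maximal posterior probability. Summing over these messages gives (1).

Conversely, given $p$ satisfying (1), send message $y$ with probability $p(x,y)/\pi_x$ when $X=x$. Following the message is a best response, so by Assumption 1 the sender obtains at least the value of $p$.

The dual program minimizes $\sum_x\pi_x\phi_x$ over $\phi$ and $v(x,y)\ge0$, $x\ne y$, subject to

$$\phi_x+v(x,y)\ge u(x,y),\qquad \phi_y-\sum_{x\ne y}v(x,y)\ge u(y,y).$$

Taking the smallest possible $v(x,y)$ gives (2). ∎

### B. Proof of Lemma 2

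Part 1 follows from weak duality. For the other parts, let $r$ be optimal at $\pi$, and let $\phi$ be an optimal dual vector. Put $e_x=\phi_x-u(x,r(x))$ and $e_x^-=(-e_x)^+$. For $s\in S$, constraint (2) implies

$$d_s:=e_s-\sum_{x\ne s:\,r(x)=s}e_x^-\ge0.$$

Optimality gives

$$0=\sum_x\pi_xe_x=\sum_{s\in S}\pi_sd_s+\sum_{x\notin S}\pi_xe_x^++\sum_{x\notin S}(\pi_{r(x)}-\pi_x)e_x^-.$$

Every term on the right is nonnegative, so every term vanishes. If $\pi$ is tie-free, this forces $e=0$, which proves part 2. In all cases,

$$\sum_xe_x=\sum_{s\in S}d_s+\sum_{x\notin S}e_x^+=0.$$

Thus $r$ and $\phi$ have equal values at the uniform prior, for which $r$ is admissible. This proves part 3. ∎

### C. Proof of Theorem 1

By Lemma 2, a quantizer that is optimal at some prior is optimal at the uniform prior. It therefore maximizes $\sum_xu(x,r(x))$ over all quantizers, and the maximizer is unique by hypothesis. The statements about where it is optimal follow from the first two parts of Lemma 2.

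All orderings of the prior entries occupy equal volumes of the simplex. In a uniformly random ordering, the decision of a bin $B$ is its most probable element with probability $1/|B|$, independently across bins. ∎

### D. Proof of Theorem 2

Fix a quantizer $r$ with $k$ bins, and relabel so that $S=\{0,\dots,k-1\}$. For $\phi_x=u(x,r(x))$, the constraints (2) with $y\in S$ say that $r(x)$ maximizes $u(x,\cdot)$ over $S$ for every $x$. This event has probability $k^{-M}$.

In each row, the location of the maximum over $S$ is independent of its value. The columns outside $S$ are independent of both. Hence $r$ is stable with probability $k^{-M}Q_k$.

At a tie-free prior, each partition corresponds to exactly one admissible quantizer. Lemma 2 and Theorem 1 now give (4), and $Q_M=1$. For a general prior $\pi$, take a tie-free prior whose ordering refines that of $\pi$. A quantizer admissible for this prior is admissible for $\pi$, so $P_M\le P_M(\pi)$ by Lemma 2. Part 3 of that lemma gives $P_M(\pi)\le P_M^{\rm unif}$.

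Let $g_y$ be the conditional probability of constraint $y$ in (3) given $\phi$. Different constraints involve different columns of $u$, so

$$Q_k=\mathbb E\prod_{y\ge k}g_y. \tag{7}$$

Write $c_{xy}=-u(x,y)$ and $D_x=-\phi_x$. Constraint $y$ becomes

$$c_{yy}\ge D_y+Z_y,\qquad Z_y=\sum_{x\ne y}(D_x-c_{xy})^+. \tag{8}$$

For a standard exponential variable $c$ and $d\ge0$, we have $\mathbb E\,e^{-(d-c)^+}=(1+d)e^{-d}$. Thus

$$g_y=e^{-D_y}\prod_{x\ne y}(1+D_x)e^{-D_x}.$$

The $D_x$ are independent with density $ke^{-ks}$, so (7) factors over the rows. Since $I_j=\int_0^\infty(1+s)^je^{-Ms}\,ds$, each row $x<k$ contributes $kI_{M-k}$, and each other row contributes $kI_{M-k-1}$. This proves (5). ∎

### E. Proof of Theorem 3

We first give a summation lemma, which is also used in Appendix F.

**Lemma 3.** *Let $k_0=o(M)$ and $L_0$ be positive sequences with $L_0/\log M\to\infty$. Suppose that for every fixed $\kappa>0$ and $k=\lceil\kappa k_0\rceil$,*

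$$\frac{\log k!}{L_0}\to\eta\kappa,\qquad -\frac{\log Q_k}{L_0}\to J(\kappa),$$

*where $\eta>0$, $J$ is continuous, and $J(0+)=\infty$. Suppose also that $h(\kappa)=\eta\kappa+J(\kappa)$ has a unique minimizer $\kappa^*$, and that $ke^{-M/k}\to0$ for $k=\lceil\kappa^*k_0\rceil$. Then $-\log P_M\sim h(\kappa^*)L_0$, and $K/k_0\to\kappa^*$ in probability conditionally on $K\ge1$.*

*Proof:* The quantity ${M\brace k}k!\,k^{-M}$ is the probability that a uniformly random map from $M$ points to $k$ points is onto. Hence (4) gives

$$(1-ke^{-M/k})\frac{Q_k}{k!}\le\mathbb P(K=k)\le\frac{Q_k}{k!}.$$

The left inequality yields $P_M\ge\exp(-(h(\kappa^*)+o(1))L_0)$.

Increasing $k$ removes constraints from (3) and stochastically increases $\phi$, which relaxes the remaining constraints. Therefore $Q_k$ is nondecreasing in $k$. Summing at most $M$ terms, we obtain

$$\mathbb P(\kappa_1k_0\le K\le\kappa_2k_0)\le\exp\big(-(\eta\kappa_1+J(\kappa_2)+o(1))L_0\big).$$

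In the same way, the ranges $1\le K\le\kappa_2k_0$ and $K\ge\kappa_1k_0$ have rates at least $J(\kappa_2)$ and $\eta\kappa_1$. These rates exceed $h(\kappa^*)$ for small $\kappa_2$ and large $\kappa_1$.

Cover the remaining compact range by finitely many short intervals. Continuity of $J$ gives the matching upper bound on $P_M$. It also gives a rate strictly larger than $h(\kappa^*)$ outside any neighborhood of $\kappa^*$. ∎

Normalize so that $\bar u=0$ and $b=1$, and let $F(s)=\mathbb P(c\le s)$. We claim that whenever $k=M^{\theta+o(1)}$,

$$-\log Q_k\sim\mu^aL,\qquad L=(M/k)^{1+a}. \tag{9}$$

Put $\ell=k^{-1/a}$ and $z=M\ell/k$. Then $L=Mz^a=M^{\theta+o(1)}$, so $z\to0$. Also, $z/\ell=M^{1-\theta+o(1)}$. In the notation of (8),

$$1-g_y=\mathbb E[F(D_y+Z_y)\mid D],\qquad \mathbb P(D_x>s)=(1-F(s))^k.$$

Let $m(d)=\mathbb E(d-c)^+=\int_0^dF(s)\,ds$. For $T>0$,

$$\frac k\ell\,\mathbb E\,m(\min\{D_x,T\ell\})=\int_0^TkF(\ell v)\big(1-F(\ell v)\big)^k\,dv. \tag{10}$$

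The integrand tends to $v^ae^{-v^a}$, whose integral over $(0,\infty)$ is $\mu$. If $T\ell\to0$, the integrand is eventually bounded on $[0,T]$ by $2v^ae^{-v^a/2}$. Fix $0<\varepsilon<\mu/3$.

*Upper bound on $Q_k$.* Choose a fixed $T$ for which the limit of (10) exceeds $\mu-\varepsilon$, and let $\hat D_x=\min\{D_x,T\ell\}$. The variables $(k/\ell)m(\hat D_x)$ are independent and bounded by a constant. By Hoeffding's inequality, outside an event of probability $e^{-\Omega(M)}$,

$$\sum_{x\ne y}m(\hat D_x)\ge(\mu-2\varepsilon)z\quad\text{for all }y.$$

For such $D$, the variable $\sum_{x\ne y}(\hat D_x-c_{xy})^+\le Z_y$ has conditional mean between $(\mu-2\varepsilon)z$ and $O(z)$. Its conditional variance is at most $T\ell\cdot O(z)=o(z^2)$. Chebyshev's inequality gives, uniformly in $y$ and in such $D$,

$$1-g_y\ge(1-o(1))(\mu-3\varepsilon)^az^a.$$

Since $M-k\sim M$, it follows from (7) that

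$$Q_k\le e^{-\Omega(M)}+\exp\big(-(1-o(1))(\mu-3\varepsilon)^aL\big).$$

*Lower bound on $Q_k$.* Now take $T=(4\log M)^{1/a}$ and $\delta=T\ell$. Then $\mathbb P(\max_xD_x>\delta)\le Me^{-kF(\delta)}\to0$, and (10) tends to $\mu$ by dominated convergence. By Markov's inequality, the event

$$\max_xD_x\le\delta,\qquad \sum_xm(D_x)\le(\mu+\varepsilon)z$$

has probability at least $\varepsilon/(\mu+\varepsilon)-o(1)$.

Given $D$ in this event, $Z_y$ is a sum of independent terms in $[0,\delta]$. By Chernoff's bound, it exceeds $(\mu+2\varepsilon)z$ with probability at most $e^{-\Omega(z/\delta)}=o(z^a)$. Moreover, $D_y\le\delta\le\varepsilon z$ for large $M$. Thus $1-g_y\le(1+o(1))(\mu+3\varepsilon)^az^a$, and

$$Q_k\ge\exp\big(-(1+o(1))(\mu+3\varepsilon)^aL\big).$$

Since $L=o(M)$ and $\varepsilon$ is arbitrary, (9) follows.

Finally, take $k_0=M^\theta(\log M)^{\theta-1}$ and

$$L_0=(M\log M)^\theta=k_0\log M=(M/k_0)^{1+a}.$$

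Lemma 3 applies with $h(\kappa)=\theta\kappa+\mu^a\kappa^{-1-a}$. The unique minimizer is $\kappa_a$, and $h(\kappa_a)=\theta\kappa_a+\kappa_a/(2+a)=\kappa_a$. ∎

### F. Proof of Theorem 4

Normalize so that $b=1$. Then $-\log G(t)\sim t^\beta$. With $n(t)=t^{1-\beta}/\beta$, two applications of l'Hôpital's rule give, for a payoff $U$ and $t\to\infty$,

$$m_1(t):=\mathbb E(U-t)^+=\int_t^\infty G\sim G(t)n(t),$$

$$m_2(t):=\mathbb E\big[((U-t)^+)^2\big]=2\int_t^\infty m_1\sim2G(t)n(t)^2.$$

Fix $\kappa>0$, and let $k=\lceil\kappa M/\log M\rceil$ and $t_M=(\log M)^{1/\beta}$. The variables $\xi_x=-k\log(1-G(\phi_x))$ are independent standard exponentials. For fixed $T>1$, we have $G(\phi_x)\sim\xi_x/k$ uniformly over $\xi_x\in[1/T,T]$. Therefore, uniformly over this range,

$$\phi_x\sim t_M,\qquad m_1(\phi_x)\sim\frac{\xi_xt_M}{\beta\kappa M},\qquad m_2(\phi_x)=O\Big(\frac{t_M^2}{M\log M}\Big). \tag{11}$$

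Put $\Lambda(v)=v-1-\log v$ for $0<v\le1$, and $\Lambda(v)=0$ for $v>1$. We claim that

$$-M^{-1}\log Q_k\to\Lambda(\beta\kappa). \tag{12}$$

As before, $Z_y$ denotes the sum in constraint $y$.

*Upper bound on $Q_k$.* We may assume $\beta\kappa<1$. Choose $\varepsilon>0$ such that $v=(1+3\varepsilon)\beta\kappa<1$, and put $\hat\xi_x=\min\{\xi_x,T\}\mathbf 1\{\xi_x\ge1/T\}$. Let $A_1$ be the event $\sum_x\hat\xi_x\le vM$. With $\lambda=1/v-1$,

$$\mathbb P(A_1)\le\big(e^{\lambda v}\,\mathbb E\,e^{-\lambda\hat\xi_0}\big)^M,$$

and the base tends to $ve^{1-v}=e^{-\Lambda(v)}$ as $T\to\infty$.

Let $A_2$ be the event that at least $M/2$ of the $\phi_x$ exceed $(1+\varepsilon)t_M$. Since $kG((1+\varepsilon)t_M)\to0$,

$$\mathbb P(A_2)\le2^M\big(kG((1+\varepsilon)t_M)\big)^{M/2}=e^{-\omega(M)}.$$

Suppose that neither event occurs. In $Z_y$, delete the terms with $\xi_x<1/T$. In the terms with $\xi_x>T$, raise $\phi_x$ to the level corresponding to $\xi_x=T$. These changes can only decrease the sum. By (11), the new sum has conditional mean at least $(1+3\varepsilon-o(1))t_M$ and conditional variance $o(t_M^2)$.

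At least $M/2-k$ indices $y\ge k$ have $\phi_y\le(1+\varepsilon)t_M$. Uniformly over these indices,

$$g_y\le\mathbb P\big(Z_y<(1+2\varepsilon)t_M\mid\phi\big)+\mathbb P(U\le-\varepsilon t_M)=o(1).$$

Hence $Q_k\le\mathbb P(A_1)+e^{-\omega(M)}$. Letting $M\to\infty$, then $T\to\infty$, and then $\varepsilon\to0$ gives the upper bound.

*Lower bound on $Q_k$.* Fix $0<v<\min\{1,\beta\kappa\}$ and $\varepsilon>0$ with $v+\varepsilon<\beta\kappa$. Let $A_3$ be the event that all $\xi_x$ lie in $[1/T,T]$ and their average is within $\varepsilon$ of $v$.

On $A_3$, (11) shows that $\phi_y\sim t_M$, and that $Z_y/t_M$ has conditional mean at most $(v+\varepsilon)/(\beta\kappa)+o(1)$ and vanishing conditional variance. Also, $u(y,y)/t_M\to0$ in probability. Thus $g_y\to1$ uniformly, and $Q_k\ge e^{-o(M)}\mathbb P(A_3)$.

Consider the alternative law under which the $\xi_x$ are independent exponentials of mean $v$. For a sufficiently large fixed $T$, it gives $A_3$ probability at least $e^{-\varepsilon M}$ for large $M$. To see this, condition each variable on $[1/T,T]$ and apply the law of large numbers. On $A_3$, the density of the original law with respect to the alternative is

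$$\prod_xve^{(1/v-1)\xi_x}\ge\exp\big(-M(\Lambda(v)+\varepsilon/v)\big).$$

Letting $\varepsilon\to0$ and then $v\uparrow\min\{1,\beta\kappa\}$ completes the proof of (12).

Now take $k_0=M/\log M$ and $L_0=M$ in Lemma 3, so that $h(\kappa)=\kappa+\Lambda(\beta\kappa)$. The unique minimizer is $1/(1+\beta)$, and the minimum is $\log((1+\beta)/\beta)$. At the minimizer, $ke^{-M/k}=M^{-\beta+o(1)}\to0$, so the lemma applies. ∎

### G. Proof of Theorem 5

Fix a quantizer $r$, and put $\phi_x=u(x,r(x))$. With probability $M^{-M}$, every $\phi_x$ is the maximum of its row, and then $r$ is stable. A tie-free prior has $\mathcal B_M$ admissible quantizers, and these events are disjoint up to null sets. This gives the lower bound.

For the upper bound, note that the variables $q_x=G(\phi_x)$ are independent and uniform on $[0,1]$. Since the payoffs are nonnegative, stability implies

$$u(x,y)\le\phi_x+\phi_y\le2\max\{\phi_x,\phi_y\}\quad\text{for }x\ne y.$$

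Given $\phi$, the entries with $y\notin\{x,r(x)\}$ are independent. Each satisfies this bound with probability at most $1-\rho\min\{q_x,q_y\}$. At most $M$ off-diagonal pairs have been omitted, and $\rho\le1$, so

$$\mathbb P(r\text{ is stable})\le e^M\,\mathbb E\exp\Big(-\rho\sum_{x\ne y}\min\{q_x,q_y\}\Big).$$

Sort the values as $q_{(1)}\ge\dots\ge q_{(M)}$, put $q_{(M+1)}=0$, and let $\Delta_j=q_{(j)}-q_{(j+1)}$. The sum in the exponent equals $\sum_jj(j-1)\Delta_j$, and the vector $\Delta$ has density $M!$ on a subset of $[0,1]^M$. The expectation is therefore at most

$$M!\prod_{j=2}^M\frac1{\rho j(j-1)}=\frac{\rho^{-(M-1)}}{(M-1)!}=e^{O(M)}M^{-M}.$$

Summing over the admissible quantizers and using (6) completes the proof. ∎

### H. Proof of Theorem 6

Let $c_{xy}=1-u(x,y)$ and $N=M^{2/3}$. We multiply $p$ in (1) by $M$, so that each row has mass one, and minimize the total loss. For a set $S$ and $x\notin S$, let $D_x$ and $D'_x$ be the smallest and second smallest of the entries $c_{xs}$, $s\in S$.

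*Lower bound.* Put $k=\lceil N\rceil$, $\sigma=M/k^2$ and $\delta=4(\log M)/k$. For a set $S$ of size $k$, let $A_S$ be the event that $c_{ss}\le\sigma/2$ for $s\in S$ and $c_{yy}\ge4\sigma$ for $y\notin S$. These events are disjoint. Since $M\sigma\sim k$, their total probability is

$$\binom Mk(\sigma/2)^k(1-4\sigma)^{M-k}\ge\Big(\frac{M\sigma}{2k}\Big)^ke^{-O(M\sigma)}=e^{-O(N)}.$$

Fix $S$. Let $r$ fix the elements of $S$ and send every other $x$ to the minimizer of $c_{xs}$ over $S$. Consider the following conditions, which do not involve the diagonal.

- (a) $D'_x\le\delta$ for all $x\notin S$.
- (b) $W_s:=\sum_{x\notin S:\,r(x)=s}(D'_x-D_x)\ge\sigma/2$ for all $s\in S$.
- (c) $\sum_{x\notin S,\,x\ne y}(D'_x-c_{xy})^+\le7\sigma/2$ for all $y\notin S$.

We have $\mathbb P(D'_x>\delta)=O(M^{-4}\log M)$. The sum in (b) has mean $(M-k)/(k(k+1))\sim\sigma$, and the sum in (c) has mean at most $M\,\mathbb E[(D'_x)^2]/2\le3\sigma$.

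Each of these sums has one independent term per row. Capping the terms at $\delta$ changes the mean by $o(\sigma)$ and does not change the sum when (a) holds. Since $\sigma/\delta=M^{1/3+o(1)}$, Chernoff's bound and a union bound show that (a)–(c) hold with probability $1-o(1)$.

Suppose that they hold together with $A_S$. Set $\alpha_x=D'_x$ for $x\notin S$, and $\alpha_s=c_{ss}-W_s\le0$ for $s\in S$. Then

$$\alpha_y+\sum_{x\ne y}(\alpha_x-c_{xy})^+$$

equals $c_{yy}$ for $y\in S$. For $y\notin S$, it is at most $\delta+7\sigma/2\le c_{yy}$. Thus $\phi_x=1-\alpha_x$ satisfies (2). Moreover, $\sum_x\alpha_x=\sum_xc_{x,r(x)}$, so $r$ is optimal at the uniform prior. This proves the lower bound.

*Upper bound.* We show that, outside an event of probability $e^{-\Omega(N)}$, a randomized encoder outperforms every quantizer. Fix $\varepsilon=10^{-3}$, and let $H(j)$ be the sum of the $j$ smallest diagonal losses.

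By Chernoff's bound for binomial counts, outside an event of probability $e^{-\Omega(N)}$, the $j$th smallest diagonal loss is within $\varepsilon M^{-1/3}/3$ of $j/M$ for all $j\le\lceil2N\rceil$. For large $M$, this gives

$$\big|H(j)-j^2/(2M)\big|\le\varepsilon M^{1/3}\quad\text{for }j\le\lceil2N\rceil. \tag{13}$$

Next, take a set $S$ of size $j\in[N/2,2N]$. The variables $\min\{jD_x,T\}$, $x\notin S$, are independent, and their mean tends to $1-e^{-T}$. Hoeffding's inequality with a large fixed $T$ shows that

$$\sum_{x\notin S}D_x\ge(1-\varepsilon)M/j \tag{14}$$

fails with probability $e^{-\Omega(M)}$. There are $e^{o(M)}$ such sets, so we may assume that (14) holds for all of them.

A quantizer whose decision set has size $j$ has loss at least $H(j)+\sum_{x\notin S}D_x$. There are three cases.

- If $j>2N$, the loss is at least $(2-\varepsilon)M^{1/3}$ by (13).
- If $j<N/2$, enlarge $S$ to size $\lceil N/2\rceil$, which can only decrease $\sum_{x\notin S}D_x$. By (14), the loss is at least $(2-3\varepsilon)M^{1/3}$.
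- If $j=\kappa N$ with $1/2\le\kappa\le2$, the loss is at least $(\kappa^2/2+1/\kappa-3\varepsilon)M^{1/3}$.

Since $\kappa^2/2+1/\kappa\ge3/2$, every quantizer has loss at least $1.497M^{1/3}$.

Now let $S_1\subset S_2$ consist of the $\lceil4N/5\rceil$ and $\lceil6N/5\rceil$ indices with the smallest diagonal losses. Assign the mass of each row as follows.

- A row in $S_1$ puts all its mass on the diagonal.
- A row in $S_2\setminus S_1$ puts half on the diagonal and half on its best action in $S_1$.
- Any other row puts all its mass on its best action in $S_2$ if that action lies in $S_1$. Otherwise, it splits its mass equally between its two best actions in $S_2$.

This assignment satisfies the rescaled constraints (1). By (13), its diagonal loss is

$$\tfrac12\big(H(|S_1|)+H(|S_2|)\big)\le(13/25+\varepsilon+o(1))M^{1/3}.$$

Given the diagonal, the off-diagonal losses of the rows are independent. The rows in $S_2$ contribute a total mean of $O(1)$. Each other row has mean

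$$\frac1{|S_2|+1}\Big(1+\frac{|S_2|-|S_1|}{2|S_2|}\Big)\sim\frac{35}{36N}.$$

After multiplication by $N$, these row losses have uniformly exponential tails. By Bernstein's inequality, their sum exceeds $(35/36+\varepsilon)M^{1/3}$ with probability $e^{-\Omega(M)}$. Since $13/25+35/36+2\varepsilon<1.495$, the upper bound follows.

The last assertion of the theorem follows from $P_M\le P_M(\pi)\le P_M^{\rm unif}$ and Theorem 3. ∎
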